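\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,bm,amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
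\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Rx}{R_{\mathrm{exp}}}

\begin{document}

\title{Sensing-Limited Control of High-Dimensional Linear Systems: A Single-Letter Threshold for Nonlinear Observations of Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a fixed nonlinear sensor, used without an encoder, can stabilize a large linear system in mean square. The plant has $n$ states, full actuation, isotropic Gaussian process noise, and a normal system matrix with eigenvalue moduli between $1$ and $1+O(1/n)$. At each step the sensor acts on a fresh low-dimensional Gaussian projection of the state, and the projection matrix is revealed with the measurement. The sensor law is arbitrary, provided that it has a bounded density, bounded Fisher information, and large-scale averages. We introduce a single-letter margin that compares the information supplied by the sensor with the information demanded by the plant at each resolution. For a margin bounded away from zero and all sufficiently large $n$, its sign decides mean-square observability and stabilizability on the infinite time horizon. Neither log-concavity nor a hypothesis on the posterior is needed. Without process noise, the critical expansion rate is the mutual information of the sensor under a wide Gaussian input. With process noise, the threshold can depend on the noise power: above a finite noise level, a phase sensor of any accuracy fails in high dimension at every fixed positive expansion rate.
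\end{abstract}

\begin{IEEEkeywords}
Data-rate theorem, sensing, mean-square stabilization, nonlinear observations, R\'enyi entropy.
\end{IEEEkeywords}

\section{Introduction}
Data-rate theorems decide whether a plant can be stabilized by comparing a number attached to the plant with a number attached to the link. The first is the expansion rate $\Rx$, the logarithm of the volume growth of the unstable modes. The second is a bit rate or a suitable capacity \cite{TM,NE,SM}. The comparison can be made before a controller is designed, and the threshold does not change when a nonzero disturbance is scaled up. These theorems rely on an encoder that can recenter and rescale the state.

A physical sensor has no such encoder. Li \emph{et al.} \cite{Li1,Li2} asked what replaces the data-rate theorem when the observation law is prescribed. They showed that the directed information rate from the state to the observations must be at least $\Rx$, with or without process noise. Their sufficient conditions use properties of the closed-loop posterior: a bounded condition number, together with log-concavity or a bound on its non-Gaussianity. The directed information rate also depends on the controller, and for nonlinear sensors it is generally known only through bounds. Other work treats particular sensors \cite{DPRZ,YLM} or lower-bounds the control cost \cite{PT}. What is missing is a matching necessary and sufficient condition that can be evaluated from the plant and the sensor alone.

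This work gives such a condition for high-dimensional plants with a normal, slowly expanding system matrix, sensed along random Gaussian directions. The sensor enters through a function $\cC(v)$: the information that one measurement carries about a wide Gaussian input blurred by noise of variance $v$. The plant enters through an explicit function $\cR(v)\ge\Rx$. Under the assumptions of Section~II, and with full actuation, the threshold in high dimension is
\[
\cC(v)>\cR(v)\quad\text{for some }v>0 .
\]
Above it, a dithered certainty-equivalent controller keeps the second moment bounded, uniformly in time and dimension. Below it, the state and every prediction error grow exponentially with positive probability, whatever the controller. The criterion covers saturating, quantized, bearing and periodic sensors alike.

The closest result in form is the formula of Barbier \emph{et al.} \cite{BKMMZ} for a static signal observed through a generalized linear model. Our $\cC$ is a limit of their output term. Their setting has no feedback and uses $O(n)$ samples, whereas stabilization requires control of rare excursions over unbounded time at a fixed $n$. Related localization transitions have been studied with replica methods for random manifolds \cite{MP} and for tracking a diffusing target \cite{MN}. We borrow three ideas: conditional normality of random projections \cite{DF,Reeves}, decorrelation of a posterior by side information \cite{Mont}, and concentration at an extremum over side channels \cite{Mou}. The main new tool is a pair of one-step Lyapunov functions built from R\'enyi entropies, of order $1\pm O(1/n)$, of the smoothed posterior.

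\section{System Model}

\subsection{Dynamics and Sensing}
The state $\bx_t\in\R^n$ evolves as
\begin{equation}\label{eq:plant}
\bx_{t+1}=\bA\bx_t+\bB\bu_t+\bw_t,
\end{equation}
with $\bx_0\sim\cN(0,\bI/n)$ and $\bw_t\sim\cN(0,q\bI/n^2)$. The noise injects energy $q\ge0$ every $n$ steps, and $q=0$ is the noiseless case. The observation is
\begin{equation}
\bo_t=(\bC_t,y_t),\qquad y_t\sim W(\cdot\,|\,\bC_t\bx_t),
\end{equation}
where $\bC_t\in\R^{k\times n}$ has standard Gaussian entries and $k$ is fixed. All sources of randomness are independent. This is a memoryless observation law as in \cite{Li1}. The input $\bu_t$ may depend on $\bo^t=(\bo_0,\dots,\bo_t)$ and on private randomness.

The sensor $W_\bs=W(\cdot|\bs)$ is a density with respect to a probability measure $\nu$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of densities refer to $\nu$, logarithms are natural, and $\bN,\bN',\bN''$ are independent $\cN(0,\bI_k)$ vectors. The blurred sensor is $W^v_\bs=\E W_{\bs+\sqrt v\bN}$.

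\begin{assumption}\label{as:reg}
$W(y|\bs)$ is continuously differentiable in $\bs$. There are constants $L,J$ such that $W\le L$ and $\int\|\nabla_\bs W\|^2/W\,d\nu\le J$ for all $\bs$.
\end{assumption}

In particular, $\|W_\bs-W_{\bs'}\|_1\le\sqrt J\|\bs-\bs'\|$.

\begin{assumption}\label{as:avg}
The sensor has large-scale averages:

(i) There is a kernel $\overline W$, with $\overline W_{a\bs}=\overline W_\bs$ for $a>0$, such that $\int_S W_{a\bs}\,d\bs\to\int_S\overline W_\bs\,d\bs$ in $L^1(\nu)$ as $a\to\infty$, for every box $S\subset\R^k$.

(ii) For every $v\ge0$, the following limit exists:
\begin{equation}
\cC(v)=\lim_{\tau\to\infty}I(\bs;y),\quad \bs\sim\cN(0,\tau\bI_k),\ y\sim W^v_\bs .
\end{equation}
\end{assumption}

We write $Q=\E\overline W_\bN$ for the limiting output density. Both assumptions hold for a scalar quantizer with finitely many thresholds preceded by Gaussian noise. They also hold for $y=h(\bs)+{}$Gaussian noise, when $h$ is bounded and $C^1$ with bounded gradient, and is periodic or has radial limits. By Lemma~\ref{lem:C}, $\cC$ is convex, nonincreasing and $J/2$-Lipschitz.

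\subsection{Canonical Decomposition}
\begin{assumption}\label{as:A}
$\bA$ is normal, and its eigenvalues have moduli $e^{r_i/n}$ with $0\le r_i\le\bar r$.
\end{assumption}

The expansion rate is then $\Rx=\log|\det\bA|=\frac1n\sum_ir_i$. This scaling keeps it comparable with the information in one measurement. The orthogonal polar factor $\mathbf U$ of $\bA$ commutes with $\bA$, and the laws of $\bx_0,\bw_t,\bC_t$ are rotation invariant. Passing to $\mathbf U^{-t}\bx_t$ and changing basis, we may take $\bA=\mathrm{diag}(e^{r_i/n})$. The control matrix becomes time varying but keeps its rank, which is all that we use.

The demand of the plant at resolution $v>0$ is
\begin{align}
\cR(v)&=\sup_{\gamma\ge0}\Big\{\cK(\gamma)-\frac{\gamma v}2\Big\},\\
\cK(\gamma)&=\frac1{2n}\sum_{i=1}^n\Big(r_i+\sqrt{r_i^2+q\gamma}\Big).\notag
\end{align}
Since $\cK(0)=\Rx$ and $\frac12\sqrt{q\gamma}\le\cK(\gamma)\le\Rx+\frac12\sqrt{q\gamma}$,
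\begin{equation}\label{eq:Rb}
\max\Big\{\Rx,\frac q{8v}\Big\}\le\cR(v)\le\Rx+\frac q{8v}.
\end{equation}
If all $r_i$ equal $r$, then $\cR(v)=(q+2rv)^2/(8qv)$ for $2rv<q$, and $\cR(v)=r$ otherwise. The \emph{sensing margin} is
\begin{equation}
\Psi=\sup_{v>0}\,\{\cC(v)-\cR(v)\}.
\end{equation}

\subsection{Definitions of Stabilizability and Observability}
\begin{definition}[Mean-Square Stabilizability]
The system is mean-square stabilizable if some controller achieves $\limsup_{t}\E\|\bx_t\|^2<\infty$.
\end{definition}

\begin{definition}[Mean-Square Observability]
The system is mean-square observable if some controller and some causal estimator achieve $\limsup_{t}\E\|\bx_t-\hat\bx_t\|^2<\infty$.
\end{definition}

Both definitions let $t\to\infty$ at a fixed $n$. From now on, fix $W,k,\bar r,q$ and a number $\delta>0$. ``Large $n$'' means $n\ge n_0(W,k,\bar r,q,\delta)$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in $\bA$, time, the controller and the posterior. The letters $K,c$ denote positive constants with the same uniformity that do not depend on $n$.

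\section{Necessary Conditions}
Both main proofs track the same functional. Let $\mu$ be a nonzero finite measure on $\R^n$ with all moments finite, and let $\theta\in(0,\infty)^n$. Write $p_\theta$ for the density of $\mu*\cN(0,\mathrm{diag}(\theta)/n)$. For $\beta=\pm\ell/n$, with $\ell$ a large constant, put
\begin{equation}
\cL_\theta(\mu)=\int p_\theta(\bz)^{1+\beta}\,d\bz .
\end{equation}
If $\mu'$ is obtained from $\mu$ by one step of \eqref{eq:plant} with a fixed input, a change of variables gives
\begin{equation}\label{eq:time}
\cL_\theta(\mu')=e^{-\beta\Rx}\cL_{\theta^\dagger}(\mu),\quad
\theta_i^\dagger=e^{-2r_i/n}\Big(\theta_i+\frac qn\Big).
\end{equation}

Let $\bz=\bx+\mathrm{diag}(\theta/n)^{1/2}\bg$. We denote by $\E_\theta$ the expectation when $(\bx,\bg)$ has law proportional to $p_\theta(\bz)^\beta\,\mu(d\bx)\,\cN(0,\bI)(d\bg)$. The weight depends only on $\bz$, so it does not alter conditional laws given $\bz$. Define the following functions of $\bz$:
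\begin{gather*}
\mm=\E[\bx|\bz],\quad \hat\bg=\E[\bg|\bz],\quad \bS=\mathrm{Cov}(\bx|\bz),\quad v=\mathrm{Tr}\,\bS,\\
\Delta=\|\bS\|_F+\E\big[\,\big|\|\bx-\mm\|^2-v\big|\ \big|\ \bz\big].
\end{gather*}
Lemma~\ref{lem:tilt} shows that $\Delta$ is small on average over $\theta$. Lemma~\ref{lem:clt} then shows that, given $\bz$, the sensor acts like $W^v$ applied to $\bC\mm$.

\begin{theorem}[Necessity]\label{thm:nec}
Let Assumptions 1--3 hold, let $\Psi\le-\delta$, and let $n$ be large. For every $\bB$, every controller, and every predictor $\hat\bx_t$ based on $\bo^{t-1}$,
\[
\mathbb P\big(\|\bx_t-\hat\bx_t\|\ge e^{\delta t/(4n)}\ \text{for all }t\big)>0 .
\]
The system is neither mean-square observable nor mean-square stabilizable.
\end{theorem}

\begin{IEEEproof}
The last claim follows from the first. Indeed, $\hat\bx_t=0$ is a predictor, and an estimate based on $\bo^t$ with bounded mean-square error yields such a predictor through \eqref{eq:plant}. By conditioning on private randomness, we take the controller and predictor to be deterministic. The law of $\bx_0$ dominates a positive multiple of the uniform law on any ball. We may therefore start from the uniform law on a centered ball of large radius $\rho_0$.

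Fix $\epsilon\in(0,1)$ with $(3+J)\epsilon\le\delta/4$, and put $\bar Q=(Q+\epsilon)/(1+\epsilon)$. Under a reference law $\mathbb Q$, let the observations be i.i.d., with $\bC_t$ Gaussian and $y_t\sim\bar Q$ independent of $\bC_t$. For a radius $\rho\ge1$ chosen below, let $G_t$ be the event that $\|\bx_s\|\ge\rho$ for all $s<t$. Define measures $\mu_t$, depending on $\bo^{t-1}$, by
\[
\mathbb P(G_t,\ \bx_t\in d\bx,\ \bo^{t-1}\in d\bo)=\mu_t(d\bx)\,\mathbb Q(d\bo).
\]
Then $\mu_{t+1}$ arises from $\mu_t$ by three operations. We restrict to $\|\bx\|\ge\rho$, obtaining $\mu$. We multiply by $W(y_t|\bC_t\bx)/\bar Q(y_t)$, obtaining $\mu^+$. Finally, we apply \eqref{eq:plant}. With $\beta=\ell/n>0$, we construct a functional $\Phi$, increasing in the measure, such that
\begin{equation}\label{eq:dec}
\E_{\mathbb Q}[\Phi(\mu_{t+1})\,|\,\bo^{t-1}]\le e^{-\beta\delta/2}\,\Phi(\mu).
\end{equation}
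The case $\mu=0$ is trivial. Steps 1--4 treat $q>0$.

\emph{Step 1: the functional.} Round each $r_i$ up to a positive multiple of $\epsilon$, changing it by at most $\epsilon$. This sorts the coordinates into boundedly many groups $S_j$, with rounded rates $\hat r_j$ and fractions $f_j=|S_j|/n$. Let $\theta$ take one value $\theta_j$ on each group, ranging over the box
\[
\cD=\prod_j\Big[\underline\theta,\frac q{2\hat r_j}\Big],\qquad
\underline\theta=\min\Big\{\epsilon,\frac q{4(\bar r+1)}\Big\}.
\]
Its coordinates are at most $\bar\theta=q/(2\epsilon)$. Put
\begin{gather*}
\psi_j(u)=\tfrac14\log\big(u(q-\hat r_ju)\big),\qquad \psi(\theta)=\sum_jf_j\psi_j(\theta_j),\\
\Phi(\mu)=\int_{\cD}e^{\ell\psi(\theta)}\cL_\theta(\mu)\,d\theta .
\end{gather*}
Let $\bar\E$ denote $\E_\theta$ averaged over $\theta$ with density proportional to this integrand. Define
\[
v_j^*=\theta_j\big(1-2\theta_j\psi_j'(\theta_j)\big)=\frac{q\theta_j}{2(q-\hat r_j\theta_j)},\quad v^*=\sum_jf_jv_j^* .
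\]
Direct calculation and the AM--GM inequality give, for all $\gamma\ge0$,
\begin{align*}
\hat r_j+\psi_j'(\theta_j)(q-2\hat r_j\theta_j)
&=\frac{\hat r_j}2+\frac q{8v_j^*}+\frac{\hat r_j^2v_j^*}{2q}\\
&\ge\frac{\hat r_j+(\hat r_j^2+q\gamma)^{1/2}}2-\frac{\gamma v_j^*}2 .
\end{align*}
Averaging over $j$ and maximizing over $\gamma$, we obtain
\begin{equation}\label{eq:rate}
\Rx+\sum_jf_j\psi_j'(\theta_j)(q-2\hat r_j\theta_j)\ge\cR(v^*)-\epsilon .
\end{equation}

\emph{Step 2: $v$ is rarely below $v^*$.} Put
\[
\xi_j=\frac1n\sum_{i\in S_j}\hat g_i^2-2f_j\theta_j\psi_j'(\theta_j).
\]
By Lemma~\ref{lem:tilt}(b), $v^*-v=\sum_j\theta_j\xi_j$ up to an error that is $o(1)$ in $L^1$. Let $\chi=\ell^{-1/2}\le1/2$. If $\theta_j\ge2\underline\theta$, multiplying $\theta_j$ by $1-\chi$ gives a point $\theta'\in\cD$. Lemma~\ref{lem:tilt}(c) and Taylor's formula give
\[
e^{\ell\psi(\theta')}\cL_{\theta'}\ge e^{\ell\psi(\theta)}\cL_\theta\,\E_\theta\, e^{\ell\chi\xi_j/2-K\ell\chi^2},
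\]
with $K$ independent of $\ell$. The integral of the left side over $\theta$ is at most $2\Phi(\mu)$. Hence $\bar\E[e^{\sqrt\ell\xi_j/2};\,\theta_j\ge2\underline\theta]\le2e^K$.

The groups with $\theta_j<2\underline\theta$ contribute at most $2\underline\theta\|\hat\bg\|^2/n$ to $\sum_j\theta_j\xi_j$. Moreover, $\E_\theta\|\hat\bg\|^2\le n$ by Lemma~\ref{lem:tilt}(a). Therefore
\begin{equation}\label{eq:side}
\bar\E(v^*-v)_+\le2\epsilon+K\ell^{-1/2}+o(1),
\end{equation}
again with $K$ independent of $\ell$.

\emph{Step 3: the measurement.} Let $P_\bz=\E[W_{\bC\bx}|\bz,\bC]$. Since $P_\bz/\bar Q$ is bounded,
\begin{align*}
\frac{\E_{\mathbb Q}\cL_\theta(\mu^+)}{\cL_\theta(\mu)}
&=\E_\theta\E_\bC\int P_\bz^{1+\beta}\bar Q^{-\beta}d\nu\\
&=1+\beta\,\E_\theta\E_\bC D(P_\bz\|\bar Q)+O(\beta^2).
\end{align*}
By Lemma~\ref{lem:tilt}(b), the density of $\theta$ under $\bar\E$ is bounded, and $v\le\bar\theta+1$ with probability $1-o(1)$. Integrating \eqref{eq:pure} along the lines parallel to $\mathbf1=(1,\dots,1)$ gives $\bar\E\Delta=o(1)$. On densities bounded by $L$, the function $D(\cdot\|\bar Q)$ is bounded and uniformly $L^1$-continuous. So Lemma~\ref{lem:clt} lets us replace $P_\bz$ by $W^v_{\bC\mm}$ at an average cost $o(1)$.

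The support of $\mu$ forces $\|\mm\|^2\ge\rho^2-v$. By Lemma~\ref{lem:C}, as $\|\mm\|\to\infty$,
\[
\E_\bC D(W^v_{\bC\mm}\|\bar Q)\to\cC(v)+D(Q\|\bar Q)\le\cC(v)+\epsilon,
\]
uniformly in $v\le\bar\theta+1$. For a sufficiently large $\rho$, then,
\begin{equation}\label{eq:meas}
\bar\E\,\E_\bC D(P_\bz\|\bar Q)\le\bar\E\,\cC(v)+2\epsilon+o(1).
\end{equation}

\emph{Step 4: the plant.} Let $(T\theta)_j=e^{-2\hat r_j/n}(\theta_j+q/n)$. Then $T\theta\le\theta^\dagger$ coordinatewise, and $T\cD\subset\cD$ for large $n$. Convolution decreases the $L^{1+\beta}$ norm, so $\cL_{\theta^\dagger}\le\cL_{T\theta}$. Insert this in \eqref{eq:time} and use $T\theta$ as the variable of integration. The Jacobian is at most $e^{K/n}$, with $K$ independent of $\ell$. By \eqref{eq:rate}, on $T\cD$,
\[
\ell\psi(T^{-1}\theta)-\beta\Rx\le\ell\psi(\theta)-\beta\big(\cR(v^*)-\epsilon-o(1)\big).
\]
Combining this with \eqref{eq:side}, \eqref{eq:meas} and the inequality $\cC(v)\le\cC(v^*)+\frac J2(v^*-v)_+$, we get
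\begin{align*}
\frac{\E_{\mathbb Q}\Phi(\mu_{t+1})}{\Phi(\mu)}\le1+\beta\Big(&\bar\E[\cC(v^*)-\cR(v^*)]+(3+J)\epsilon\\
&+K\ell^{-1/2}+o(1)\Big).
\end{align*}
The first term in parentheses is at most $\Psi\le-\delta$. Choosing $\ell$ and then $n$ large proves \eqref{eq:dec}.

If $q=0$, no smoothing is needed. Take $\ell=1$ and $\Phi(\mu)=\int(d\mu/d\bx)^{1+\beta}d\bx$. The computation of Step 3 applies with $\bz=\bx$ and $v=0$. The plant multiplies $\Phi$ by $e^{-\beta\Rx}$, and $\Psi=\cC(0)-\Rx$. So \eqref{eq:dec} holds again.

\emph{Step 5: escape.} Now fix $n$, and let $K_n$ denote constants that may depend on it. For a ball $S$ of radius $a\ge1$, at least half of the mass $\mu_t(S)$ remains, after smoothing, in the concentric ball of radius $Ka$. H\"older's inequality gives $\mu_t(S)^{1+\beta}\le K_na^\ell\Phi(\mu_t)$. Also $\Phi(\mu_0)\le K_n\rho_0^{-\ell}$. By \eqref{eq:dec} and Jensen's inequality,
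\[
\mathbb P(G_t,\ \|\bx_t-\hat\bx_t\|\le a)^{1+\beta}\le K_n(a/\rho_0)^\ell e^{-\beta\delta t/2}.
\]
Take $a=\rho e^{\delta t/(4n)}$, and apply the bound both to $\hat\bx_t$ and to the predictor $0$. For large $\rho_0$, these probabilities sum over $t$ to less than $1/2$. At the first time when either error is at most $a$, the event $G_t$ holds. With probability at least $1/2$, there is therefore no such time.
\end{IEEEproof}

\section{Sufficient Conditions}
A small entropy does not imply a small variance, because the posterior may consist of distant clusters. In \cite{Li1}, log-concavity excludes such posteriors. Here they are allowed, and we use a dichotomy. If the next measurement is almost unpredictable, it reduces the R\'enyi entropy. If it is predictable and the posterior is wide, it reduces a power of a posterior moment by a constant factor.

\subsection{Controller}
Assume that $\bB$ has rank $n$. The controller ignores $\bo_0$ and otherwise runs the Bayes filter. It cancels the predicted mean and adds a dither:
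\begin{equation}\label{eq:ctrl}
\bB\bu_t=-\bA\hat\bx_{t|t}+\bd_{t+1},\quad \bd_{t+1}\sim\cN\Big(0,\frac{\epsilon^2\sigma_{t+1}^2}n\bI\Big).
\end{equation}
Here $\hat\bx_{t|t}$ is the posterior mean and $\sigma_t^2=V_0+V_t$, where $V_t$ is the trace of the conditional covariance of $\bx_t$ before $\bo_t$ is seen. The dither is drawn afresh and is known to the filter. The constants $\epsilon$ and $V_0\ge1$ are chosen below.

\subsection{Theorems}
\begin{theorem}[Sufficiency]\label{thm:suf}
Let Assumptions 1--3 hold, let $\bB$ have rank $n$, and let $\Psi\ge\delta$. There are $\epsilon,V_0,K$, depending only on $(W,k,\bar r,q,\delta)$, such that for large $n$ the controller \eqref{eq:ctrl} achieves
\[
\sup_{t\ge0}\E\|\bx_t\|^2\le K .
\]
The system is mean-square stabilizable and observable.
\end{theorem}

\begin{IEEEproof}
Fix $t\ge1$ and condition on the history before $\bd_t$ is drawn. Let $\mu$ be the law of $\be=\bx_t-\bd_t$. It is centered and almost surely has all moments. Let $\mu^+$ be its update after $\bo_t$, and $\mu'$ the corresponding law at time $t+1$. All functionals below are translation invariant.

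The sensor input is $\bC\be+\bb$, with $\bb=\bC\bd_t$. Since $\bC\bC^T/n\to\bI_k$, the law of $(\bC,\bb)$ is within $o(1)$ in total variation of the law under which $\bb\sim\cN(0,\epsilon^2\sigma^2\bI_k)$ is independent of $\bC$. We use this independent law when averaging bounded functions of $(\bC,\bb)$. The predictive density is $P=\int W_{\bC\be+\bb}\,\mu(d\be)$. Call $\mu$ \emph{flat} if $\E\|P-Q\|_1\le\eta$ under the independent law.

\emph{Step 1: constants.} Pick $v_0>0$ with $\cC(v_0)-\cR(v_0)\ge3\delta/4$, and a subgradient $-\gamma_0/2$ of $\cC$ at $v_0$. Then $\gamma_0\in[0,J]$. Put $\gamma=\gamma_0+\delta^2/(4q+1)$, so that $\cK(\gamma)\le\cK(\gamma_0)+\delta/4$. Convexity of $\cC$ and the definition of $\cR$ give
\begin{equation}\label{eq:tan}
\cC(v)\ge\cK(\gamma)-\frac{\gamma v}2+\frac\delta2\qquad\text{for all }v\ge0 .
\end{equation}
The number $\gamma$ lies in a compact subset of $(0,\infty)$ that does not depend on $\bA$ or $n$. Choose $u_0,\kappa,\eta\in(0,1)$ such that, throughout this set,
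\begin{equation}\label{eq:small}
\gamma u_0+3\kappa+\eta(1+L/\kappa)\le\delta/4 .
\end{equation}
Let $\theta_i^*\ge0$ solve $\gamma\theta^2+2r_i\theta=q$. Then $\frac1n\sum_i(r_i+\gamma\theta_i^*/2)=\cK(\gamma)$. For an integer $\ell\ge6$, take $\beta=-\alpha$ with $\alpha=\ell/n$, and define
\begin{gather*}
\cL(\mu)=n^{\ell/2}\int_{u_0}^{2u_0}\cL_{\theta^*+u\mathbf1}(\mu)\,du,\\
M(\mu)=\min_{\ba}\big(\E\|\be-\ba\|^{2\ell}\big)^{1/(2\ell)},\qquad H=V_0+M^2 .
\end{gather*}
The remaining constants are chosen in the order $\ell,\epsilon,V_0,M_0,n$, where $M_0$ is that of Lemma~\ref{lem:dich}. We have
\begin{equation}\label{eq:Lb}
c\le\cL(\mu)\le K(1+M)^{2\ell}.
\end{equation}
The lower bound follows from $p_\theta\le(Kn)^{n/2}$. For the upper bound, let $\varpi=1+\|\bz-\ba\|^2$ with the minimizing $\ba$. H\"older's inequality gives $\cL_\theta\le(\int p_\theta\varpi^\ell)^{1-\alpha}(\int\varpi^{\ell-n})^\alpha$, and
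\[
\int\varpi^{\ell-n}d\bz=\pi^{n/2}\frac{\Gamma(n/2-\ell)}{\Gamma(n-\ell)}\le(K/n)^{n/2}.
\]

\emph{Step 2: the R\'enyi term.} We claim that
\begin{equation}\label{eq:ren}
\frac{\E\cL(\mu')}{\cL(\mu)}\le\begin{cases}e^{K/n}&\text{always},\\ e^{-\ell\delta/(8n)}&\text{if $\mu$ is flat}.\end{cases}
\end{equation}
Fix $\theta=\theta^*+u\mathbf1$, and use the notation of Section~III for $\mu$. Define the bounded function
\[
h(\bz,\bC,\bb,y)=\log\frac{W^{v}(y\,|\,\bC\mm+\bb)+\kappa}{Q(y)+\kappa}.
\]
Apply $a^{1-\alpha}\le(1-\alpha)ab^{-\alpha}+\alpha b^{1-\alpha}$, with $a$ the $\theta^\dagger$-smoothed density of $\mu^+$ and $b=p_\theta e^h$. Then integrate over $\bz$ and average over the observation. The likelihood ratio of the smoothing noise at $\theta^\dagger$ to that at $\theta$ is
\[
\prod_i(\theta_i/\theta_i^\dagger)^{1/2}e^{(1-\theta_i/\theta_i^\dagger)g_i^2/2}\le e^Y,\quad Y=\frac1n\sum_ia_i(g_i^2-1),
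\]
where $a_i=\frac n2(1-\theta_i/\theta_i^\dagger)=\frac q{2\theta_i}-r_i+o(1)$. Hence
\[
\frac{\E\cL_{\theta^\dagger}(\mu^+)}{\cL_\theta(\mu)}\le(1-\alpha)\E_\theta e^{Y-\alpha h}+\alpha\,\E_\theta\!\int\! Pe^{(1-\alpha)h}d\nu .
\]
Both terms are also averaged over $(\bC,\bb)$, and in the first one $y$ is generated from the true $\be$. Expand in $\alpha$ and use Lemma~\ref{lem:tilt}(a) and \eqref{eq:time}:
\begin{align}
\frac{\E\cL_\theta(\mu')}{\cL_\theta(\mu)}\le1+\alpha\Big(&\Rx+\frac1n\sum_ia_i\E_\theta\hat g_i^2-\E_\theta h\notag\\
&+\E_\theta\!\int\! Pe^hd\nu-1+\frac K\ell+o(1)\Big).\label{eq:main}
\end{align}
Here $K$ does not depend on $\ell$. The expression in parentheses is bounded, which proves the first case of \eqref{eq:ren}.

Now let $\mu$ be flat. Since $\int Qe^hd\nu\le1+\kappa$,
\begin{equation}\label{eq:t1}
\E_\theta\int Pe^hd\nu-1\le\kappa+\eta(1+L/\kappa).
\end{equation}
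Average over $u$ with weights $\cL_\theta(\mu)$. By Lemmas~\ref{lem:clt} and~\ref{lem:tilt}(b), we may compute $\E_\theta h$ as if $v$ were bounded and $y\sim W^v_{\bC\mm+\bb}$, at a cost $o(1)$. The vector $\bC\mm+\bb$ is isotropic Gaussian with variance at least $\epsilon^2V_0$. Also $\int Q\log(Q+\kappa)\,d\nu\le\int Q\log Q\,d\nu+\kappa$. For large $V_0$, Lemma~\ref{lem:C} thus gives, on average over $u$,
\begin{equation}\label{eq:t2}
\E_\theta h\ge\E_\theta\cC(v)-2\kappa-o(1).
\end{equation}
Finally, $\theta_i\ge\theta_i^*$ implies $a_i\le\gamma\theta_i/2+o(1)$. With Lemma~\ref{lem:tilt}(b), this gives
\begin{align}
&\Rx+\frac1n\sum_ia_i\E_\theta\hat g_i^2+\frac\gamma2\E_\theta v\notag\\
&\quad\le\frac1n\sum_i\Big(r_i+\frac{\gamma\theta_i}2\Big)+o(1)\le\cK(\gamma)+\gamma u_0+o(1).\label{eq:t3}
\end{align}
By \eqref{eq:tan}, \eqref{eq:small} and \eqref{eq:t1}--\eqref{eq:t3}, the average of the expression in parentheses in \eqref{eq:main} is at most $-\delta/4+K/\ell+o(1)$. This proves \eqref{eq:ren} for large $\ell$ and $n$.

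\emph{Step 3: the moments.} The quantities $V$ and $M^{2\ell}$ are minima of linear functionals of $\mu$. The quantities $\sigma$ and $H^3$ are increasing concave functions of them. So, given $(\bC,\bb)$, the measurement does not increase the mean of $\sigma$ or of $H^3$. If $\mu$ is not flat and $M\ge M_0$, Lemma~\ref{lem:dich} shows that one of the two means drops by a factor $1-c$.

For the plant step, Taylor's formula gives, for each fixed $\ba$,
\begin{align*}
\E\|\ba+\bw_t\|^{2\ell}&\le\|\ba\|^{2\ell}+K\big(\|\ba\|^{2\ell-2}/n+n^{-\ell}\big)\\
&\le(\|\ba\|^2+K_1/n)^\ell,
\end{align*}
where $K_1$ depends only on $\ell$ and $q$. Take $V_0\ge K_1+q$. By Minkowski's inequality, the plant step multiplies each of $\sigma^2$ and $H$ by at most $e^{K_0/n}$, where $K_0=2\bar r+1$.

\emph{Step 4: the drift.} Let $\Phi=\sigma^{1/3}H\cL^{1/3}$, and require $\ell\delta/24\ge2K_0+1$. By H\"older's inequality,
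\[
\E\Phi(\mu')\le\big(\E\sigma(\mu')\ \E H(\mu')^3\ \E\cL(\mu')\big)^{1/3}.
\]
If $\mu$ is flat, the right side is at most $e^{-1/n}\Phi(\mu)$. If $\mu$ is not flat and $M\ge M_0$, it is at most $(1-c)e^{K/n}\Phi(\mu)$, which is smaller still for large $n$. If $M<M_0$, it is at most $e^{K/n}\Phi(\mu)$, and $\Phi(\mu)\le K$ by \eqref{eq:Lb}. In all cases,
\[
\E\Phi(\mu')\le e^{-1/n}\Phi(\mu)+K/n .
\]
At $t=1$ the law $\mu$ is Gaussian and $\Phi\le K$. Iterating gives $\sup_t\E\Phi\le K$. Since $\Phi\ge cH\ge c\sigma^2$ and $\E\|\bx_t\|^2=\E[V_t+\epsilon^2\sigma_t^2]$, the theorem follows.
\end{IEEEproof}

\begin{remark}[Noiseless plants]
For $q=0$, we have $\Psi=\cC(0)-\Rx$. The critical expansion rate is the mutual information of the sensor under an infinitely wide Gaussian input. It takes the place of channel capacity, and it can be strictly smaller.
\end{remark}

\begin{remark}[Saturating sensors]
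Suppose that $W_{a\bs}\to\overline W_\bs$ in $L^1(\nu)$ for almost every $\bs$, uniformly under bounded shifts of $a\bs$. Then $\cC(v)$ is the constant $I(\bN;y)$, with $y\sim\overline W_\bN$. By \eqref{eq:Rb}, this constant is the critical expansion rate for every $q$. For a scalar quantizer preceded by Gaussian noise, it equals $\log2$, whatever the finite number (at least two) of levels.
\end{remark}

\begin{remark}[A noise-dependent threshold]
Let $k=1$, and let $y$ be $s+\cN(0,\varsigma^2)$ modulo $2\pi$, with $\varsigma>0$. Then $\cC(v)$ is the divergence of the wrapped normal law of variance $\varsigma^2+v$ from the uniform law. Put
\[
q_c=8\sup_{v>0}v\,\cC(v).
\]
If $q<q_c$, then \eqref{eq:Rb} gives a positive margin for all small $\Rx$. If $q>q_c$, it gives $\Psi\le-(1-q_c/q)\Rx$. Bounding the divergence by the $\chi^2$-divergence yields $\cC(v)\le2\sum_{j\ge1}e^{-j^2v}$, so
\[
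q_c\le\frac{16}e\sum_{j\ge1}\frac1{j^2}<10\qquad\text{for every }\varsigma .
\]
The Shannon capacity $\cC(0)$ of this sensor tends to infinity as $\varsigma\to0$. Nevertheless, for $q\ge10$ and any fixed $\varsigma>0$ and $\Rx>0$, the plant cannot be stabilized once $n$ is large. A comparison of sensor capacity with $\Rx$ therefore cannot decide stabilizability under process noise.
\end{remark}

\section{Conclusion}
For high-dimensional, fully actuated plants satisfying Assumptions 1--3 and sensed along fresh Gaussian directions, the sign of the margin $\Psi$ decides both mean-square observability and mean-square stabilizability. The margin is computed from the sensor law, the eigenvalue moduli and the noise power. Certainty equivalence with a small dither succeeds up to the threshold.

The boundary case $\Psi=0$ is not settled, and the dimension $n_0$ is not made explicit. The controller uses the exact Bayes filter, and we make no claim about its computational cost. Deterministic sensing matrices, non-normal dynamics, stable modes and partial actuation remain open.

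\appendices
\section{Technical Lemmas}

The convexity in the first lemma is the counterpart of that of the output term in \cite{BKMMZ}.

\begin{lemma}\label{lem:C}
Let $\phi(p)=\int p\log p\,d\nu$. As $\tau\to\infty$, the density $Q_\tau=\E W_{\sqrt\tau\bN}$ tends to $Q$ in $L^1(\nu)$, and
\[
F_\tau(v):=\E\,\phi\big(W^v_{\sqrt\tau\bN}\big)\to\cC(v)+\phi(Q)
\]
uniformly for bounded $v$. The function $\cC$ is convex, nonincreasing and $J/2$-Lipschitz on $[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
The first limit follows from Assumption~\ref{as:avg}(i) by approximating the Gaussian density by step functions. On densities bounded by $L$, $\phi$ is uniformly $L^1$-continuous. The information in Assumption~\ref{as:avg}(ii) equals $F_\tau(v)-\phi(Q_{\tau+v})$, which gives the second limit. It is uniform for bounded $v$ because the Lipschitz bound on $W$ makes the $F_\tau$ equicontinuous.

Fix $a>0$, and let $\bs_u$ be a standard Brownian motion in $\R^k$. For $u<a$, the pair $p_u=W^{a-u}(y|\bs_u)$, $\nabla p_u=\nabla W^{a-u}(y|\bs_u)$ is a martingale. It\^o's formula gives
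\[
\frac d{du}F_u(a-u)=\frac12\E\int\frac{\|\nabla p_u\|^2}{p_u}\,d\nu .
\]
The integrand is jointly convex in $(p_u,\nabla p_u)$. So the right side is nondecreasing in $u$ and lies in $[0,J/2]$. Thus $v\mapsto F_{a-v}(v)$ has the three stated properties. Let $a\to\infty$.
\end{IEEEproof}

The next lemma is a form of the projection theorem of \cite{DF,Reeves}.

\begin{lemma}\label{lem:clt}
Let $\be$ be centered, independent of $\bC$, with covariance $\bS$ and $v=\mathrm{Tr}\,\bS\le\bar v$. Put $\Delta=\|\bS\|_F+\E|\|\be\|^2-v|$. Then
\[
\E_\bC\sup_\bs\big\|\E_\be W_{\bs+\bC\be}-W_\bs^v\big\|_1\le\omega(\Delta),
\]
where $\omega\le2$ depends only on $(k,J,\bar v)$ and tends to $0$ at $0$.
\end{lemma}
\begin{IEEEproof}
Let $\be'$ be an independent copy of $\be$, so that $\E|\langle\be,\be'\rangle|\le\|\bS\|_F$. For $\bm\xi\in\R^k$ and $a=\|\bm\xi\|^2/2$,
\begin{align*}
&\E_\bC\big|\E_\be e^{i\langle\bm\xi,\bC\be\rangle}-e^{-av}\big|^2\\
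&\quad=\E e^{-a\|\be-\be'\|^2}-2e^{-av}\E e^{-a\|\be\|^2}+e^{-2av}\le4a\Delta .
\end{align*}
Convolve both the law of $\bC\be$ given $\bC$ and $\cN(0,v\bI_k)$ with $\cN(0,\zeta^2\bI_k)$, where $\zeta\le1$. This changes the quantity to be bounded by at most $2\zeta\sqrt{Jk}$. By Plancherel's theorem, the two smoothed densities have mean $L^2$ distance at most $K_\zeta\sqrt\Delta$. Splitting at radius $\rho$ and using Chebyshev's inequality, their mean $L^1$ distance is at most $K_\zeta\rho^{k/2}\sqrt\Delta+2k(\bar v+1)/\rho^2$. Passing through the sensor does not increase this distance. Let $\Delta\to0$, then $\rho\to\infty$, then $\zeta\to0$.
\end{IEEEproof}

\begin{lemma}\label{lem:tilt}
Use the notation of Section~III. Fix $\ell$, $\bar a$ and $0<\underline\theta<\bar\theta$, and let $\theta\in[\underline\theta,\bar\theta]^n$. The following hold for all sufficiently large $n$, uniformly in $\mu$ and $\theta$.

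(a) $\E_\theta g_i^2=1-\beta\E_\theta\hat g_i^2$. If $|a_i|\le\bar a$ and $Y=\frac1n\sum_ia_i(g_i^2-1)$, then $\E_\theta Y^2\le K/n$, $\E_\theta|e^Y-1|\le K/\sqrt n$, and
\[
\E_\theta e^Y\le1+\frac Kn-\frac\beta n\sum_ia_i\E_\theta\hat g_i^2 .
\]
Here $K$ depends only on $\bar a$.

(b) With $K$ depending on $\ell,\underline\theta,\bar\theta$, we have $\cL_\theta\le K\cL_{\theta'}$ for all $\theta'\in[\underline\theta,\bar\theta]^n$, and
\begin{gather}
\E_\theta\Big|v-\frac1n\sum_i\theta_i(1-\hat g_i^2)\Big|\le Kn^{-1/2},\notag\\
\int_0^1\E_{\theta+u\mathbf1}\Delta\,du\le Kn^{-1/4}.\label{eq:pure}
\end{gather}

(c) Let $\beta>0$ and $\chi\in(0,1)$. Obtain $\theta'$ from $\theta$ by multiplying the coordinates in a set $S$ by $1-\chi$. Then
\[
\cL_{\theta'}\ge\cL_\theta\,\E_\theta\exp\Big(\frac{\beta\chi}2\sum_{i\in S}\hat g_i^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
Normalize $\mu$ to a probability measure.

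(a) At fixed $\bx$, the derivative of $\log p_\theta(\bz)$ in $g_i$ is $-\hat g_i$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_\theta[g_iF(\bg)]=\E_\theta[\partial_iF(\bg)]-\beta\,\E_\theta[\hat g_iF(\bg)].
\end{equation}
Since $\mu$ has all moments, $\int p_\theta^{1+2\beta}<\infty$. By the Cauchy--Schwarz inequality, all terms are therefore integrable for the functions $F$ used below. Taking $F=g_i$ gives the first identity. Taking $F=g_i\|\bg\|^{2j-2}$, summing over $i$, and using the inequalities of H\"older and Jensen gives
\[
(1-|\beta|)\,\E_\theta\|\bg\|^{2j}\le(n+2j-2)\,\E_\theta\|\bg\|^{2j-2}.
\]
So the moments of $(1-|\beta|)\|\bg\|^2$ are at most those of a $\chi^2_n$ variable. For each fixed $u>0$ and large $n$, it follows that
\begin{equation}\label{eq:exp}
\E_\theta e^{u\|\bg\|^2/n}\le e^{2u}.
\end{equation}
Put $Y_1=\frac1n\sum_ia_ig_i\hat g_i$. With $F=g_if(Y)$, \eqref{eq:ibp} yields
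\[
\E_\theta[Yf(Y)]=\frac2{n^2}\E_\theta\Big[f'(Y)\sum_ia_i^2g_i^2\Big]-\beta\,\E_\theta[Y_1f(Y)].
\]
For $f(Y)=Y$, we get $\E_\theta Y^2\le K/n+K|\beta|(\E_\theta Y^2)^{1/2}$. Hence $\E_\theta Y^2\le K/n$ once $n\ge\ell^2$. For $u\in[0,1]$ we have $|e^{uY}-1|\le|Y|e^{|Y|}$. With \eqref{eq:exp}, this gives $\E_\theta[(1+|Y_1|)|e^{uY}-1|]\le K/\sqrt n$. The choice $f(Y)=e^{uY}$ now gives $\frac d{du}\E_\theta e^{uY}\le K/n-\beta\E_\theta Y_1$. Integrate over $u\in[0,1]$, and note that $\E_\theta g_i\hat g_i=\E_\theta\hat g_i^2$.

(b) Take $a_i=\theta_i$ in (a). Then $v=\frac1n\sum_i\theta_i(1-\hat g_i^2)+\E[Y|\bz]$, which gives the bound on $v$.

Let $\theta_\circ=\bar\theta+2$. For $\theta\in[\underline\theta,\bar\theta+1]^n$, add independent Gaussian noise to $\bz$ to obtain $\bz_\circ$, with parameter $\theta_\circ\mathbf1$ and density $p_\circ$. Let $\E_\circ$ refer to the joint law weighted by $p_\circ(\bz_\circ)^\beta$. The ratio $\Lambda=p_\theta(\bz)/p_\circ(\bz_\circ)$ is the conditional density of $\bz$ given $\bz_\circ$, divided by the density of the added noise. Hence $\E[\Lambda^{-1}|\bz_\circ]=1$. Given $(\bx,\bz_\circ)$, the vector $\bz$ is Gaussian with variances $\theta_i(\theta_\circ-\theta_i)/(n\theta_\circ)$. Bounding its density by its maximum gives
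\[
\Lambda\le(\theta_\circ/\underline\theta)^{n/2}\exp\big(n\|\bz-\bz_\circ\|^2/2\big).
\]
Its conditional mean lies coordinatewise between $\bx$ and $\bz_\circ$. So \eqref{eq:exp} bounds each exponential moment of $\|\bz-\bz_\circ\|^2$, and $\E_\circ\Lambda^{\pm2\beta}\le K$. Therefore $\cL_\theta/\cL_{\theta_\circ\mathbf1}=\E_\circ\Lambda^\beta\in[1/K,K]$. By the Cauchy--Schwarz inequality, also
\begin{equation}\label{eq:cs}
\E_\theta\|\bS\|_F\le K(\E_\circ\|\bS\|_F^2)^{1/2}.
\end{equation}

In a Gaussian channel with diagonal noise, the derivative of $\E\,\mathrm{Tr}\,\bS$ in the noise precision of coordinate $i$ is $-\E(\bS^2)_{ii}$ \cite{PP}. Apply this conditionally on $\bz_\circ$, with precisions $n/(\theta_i+u)$. It gives $\frac d{du}\E[v|\bz_\circ]\ge n\theta_\circ^{-2}\E[\|\bS\|_F^2|\bz_\circ]$. Hence
\[
\int_0^1\E_\circ\|\bS\|_F^2\,du\le\frac{\theta_\circ^2}n\,\E_\circ\|\bx-\bz_\circ\|^2\le\frac Kn .
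\]
Expanding $\|\bx-\bz\|^2$ around $\mm$ gives
\[
\|\bx-\mm\|^2-v=Y-\E[Y|\bz]-2\langle\bx-\mm,\mm-\bz\rangle .
\]
The absolute value has $\E_\theta$-mean at most $Kn^{-1/2}+K(\E_\theta\|\bS\|_F)^{1/2}$. Together with \eqref{eq:cs}, this proves \eqref{eq:pure}.

(c) Obtain $\bz$ from $\bz'$, which has parameter $\theta'$, by adding noise of variance $\chi\theta_i/n$ to each coordinate $i\in S$. Let $\Lambda=p_{\theta'}(\bz')/p_\theta(\bz)$, so that $\cL_{\theta'}=\cL_\theta\E_\theta\Lambda^\beta$. As in (b), $\E[\log\Lambda|\bz]$ is the divergence of the law of $\bz'_S$ given $\bz$ from $\cN(\bz_S,\mathrm{diag}(\chi\theta_i/n))$. A divergence from a Gaussian law is at least half the squared Mahalanobis distance between the means. Since $\E[z_i-z_i'|\bz]=\chi(\theta_i/n)^{1/2}\hat g_i$, we get $\E[\log\Lambda|\bz]\ge\frac\chi2\sum_{i\in S}\hat g_i^2$. Apply Jensen's inequality given $\bz$.
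\end{IEEEproof}

\begin{lemma}\label{lem:dich}
Use the notation of the proof of Theorem~\ref{thm:suf}, with $\bC$ and $\bb$ independent. Given $\eta$ and $\ell\ge6$, there is $\epsilon>0$ with the following property. For every sufficiently large $V_0$, there are $M_0,c>0$ such that, if $\mu$ is not flat and $M\ge M_0$, then
\[
\E\sigma(\mu^+)\le(1-c)\sigma\quad\text{or}\quad\E H(\mu^+)^3\le(1-c)H^3 .
\]
None of these constants depends on $n$.
\end{lemma}
\begin{IEEEproof}
Measure lengths in units of $\sigma$, rescaling the argument of $W$ accordingly. Then $\E\|\be\|^2\le1$ and $\bb\sim\cN(0,\epsilon^2\bI_k)$. A hat now denotes conditional expectation given $(\bC,\bb,y)$. We have $\sigma(\mu^+)^2=X-\|\hat\be\|^2$, where $X=1+\widehat{\|\be\|^2}-\E\|\be\|^2$. Every nonnegative variable $Z$ with mean one satisfies
\begin{equation}\label{eq:hel}
\E\sqrt Z\le1-(\E|Z-1|)^2/8 .
\end{equation}
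So the first alternative holds whenever $\E\|\hat\be\|^2$ or $\E|X-1|$ is bounded below by a positive constant.

The density $\E P$ is a mixture of densities $Q_\tau$ with $\tau\ge\epsilon^2V_0$. For large $V_0$ it is within $\eta/2$ of $Q$. Put $\eta'=\eta^2/8$. Since $\mu$ is not flat,
\[
2\eta'\le\E\|\E_\bb P-\E P\|_2^2+\E\|P-\E_\bb P\|_2^2 .
\]
Gaussian integration by parts gives $\partial\E_\bb P/\partial C_{ji}=\epsilon^{-2}\E_\bb[b_j\hat e_iP]$. By the Gaussian Poincar\'e inequality and Bessel's inequality, the first term is at most $L\epsilon^{-2}\E\|\hat\be\|^2$. If it is at least $\eta'$, we are done. Assume that the second term is at least $\eta'$.

With $\bb'$ an independent copy of $\bb$, define the symmetric kernel
\[
\Theta(\be,\ba)=\E\int W_{\bC\be+\bb}\big(W_{\bC\ba+\bb}-W_{\bC\ba+\bb'}\big)d\nu .
\]
Then $|\Theta|\le L$ and $\iint\Theta\,d\mu\,d\mu=\E\|P-\E_\bb P\|_2^2\ge\eta'$. By Chebyshev's inequality, there is a point $\ba$ with $\|\ba\|^2\le2L/\eta'$ and $\int\Theta(\be,\ba)\,\mu(d\be)\ge\eta'/2$. Let $\rho^2=\eta'/(16L)$. We claim that, for suitable $\epsilon$ and $V_0$,
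\begin{equation}\label{eq:far}
|\Theta(\be,\ba)|\le\eta'/8\qquad\text{whenever }\|\be-\ba\|\ge\rho .
\end{equation}
The kernel involves two pairs of Gaussian inputs. One minus the squared correlation of these pairs is at least
\[
\frac{\epsilon^2\|\be-\ba\|^2}{(\|\be\|^2+\epsilon^2)(\|\ba\|^2+\epsilon^2)}\quad\text{and}\quad\frac{\epsilon^2}{\|\ba\|^2+\epsilon^2},
\]
respectively. Both are bounded below for fixed $\epsilon$. So the densities of the standardized pairs lie in a compact subset of $L^1(\R^{2k})$. In the original units, all variances are at least $\epsilon^2V_0$. Approximate the densities by step functions on products of boxes and use Assumption~\ref{as:avg}(i). This shows that replacing $W$ by $\overline W$ changes $\Theta$ by an amount that tends to zero uniformly as $V_0\to\infty$.

For $\overline W$, symmetry and homogeneity bound $|\Theta|$ by
\[
L\,\E\|\overline W_{\bN+\iota\bN'}-\overline W_{\bN+\iota\bN''}\|_1,\quad\iota=\frac\epsilon{\max(\|\be\|,\|\ba\|)}\le\frac{2\epsilon}\rho .
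\]
This tends to zero with $\epsilon$, by continuity of translation in $L^1$. Choosing $\epsilon$ and then $V_0$ proves \eqref{eq:far}.

Let $f\ge0$ satisfy $\int f\,d\mu=1$, and $f\le\eta'/(8L)$ on the ball $\|\be-\ba\|<\rho$. By \eqref{eq:far}, $\int f\,\Theta(\cdot,\ba)\,d\mu\le\eta'/4$. Now $\Theta(\be,\ba)$ is the conditional mean, given $\be$, of the statistic $W(y|\bC\ba+\bb)-\E_{\bb'}W(y|\bC\ba+\bb')$, which is bounded by $L$. Therefore
\begin{equation}\label{eq:move}
L\,\E|\hat f-1|\ge\int(1-f)\,\Theta(\cdot,\ba)\,d\mu\ge\eta'/4 .
\end{equation}

If $V\ge V_0$, then $\E\|\be-\ba\|^2\ge1/2$ in the present units. So $f=\|\be-\ba\|^2/\E\|\be-\ba\|^2$ is admissible, and \eqref{eq:move} gives
\[
\E|X-1|+2\|\ba\|\,\E\|\hat\be\|\ge\eta'/(8L).
\]
The first alternative follows.

If $V<V_0$, then $M$ is as large as we wish in the present units, by the choice of $M_0$. Let $\ba_0$ attain the minimum that defines $M$. The first-order condition is $\ba_0\E\|\be-\ba_0\|^{2\ell-2}=\E[\|\be-\ba_0\|^{2\ell-2}\be]$. By the inequalities of Jensen and H\"older,
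\[
\|\ba_0\|^{2\ell-1}\le M^{2\ell-2}(\E\|\be\|^\ell)^{1/\ell}.
\]
Also $\|\ba_0\|\le M$, so $\E\|\be\|^{2\ell}\le(2M)^{2\ell}$. Interpolating with $\E\|\be\|^2\le1$ shows that $\|\ba_0\|/M\to0$ as $M\to\infty$. Thus $f=\|\be-\ba_0\|^{2\ell}/M^{2\ell}$ is admissible for large $M_0$. Since $M(\mu^+)^{2\ell}\le M^{2\ell}\hat f$, \eqref{eq:hel} and \eqref{eq:move} give
\[
\E M(\mu^+)^6\le M^6\big(\E\hat f^{1/2}\big)^{6/\ell}\le(1-c)M^6 .
\]
The other terms of $H^3=(V_0+M^2)^3$ do not increase in mean, and $M^6\ge H^3/8$ when $M_0^2\ge V_0$. This gives the second alternative.
\end{IEEEproof}

\begin{thebibliography}{16}
\bibitem{TM} S. Tatikonda and S. Mitter, ``Control under communication constraints,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 7, 2004.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol. 43, no. 2, 2004.
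\bibitem{SM} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link---Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{Li1} M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, ``Sensing-limited control of noiseless linear systems under nonlinear observations,'' arXiv:2601.12782, 2026.
\bibitem{Li2} M. Li, F. Liu, Y. Xiong, J. Xu, T. Liu, W. Yuan, and S. Jin, ``How much sensing information is needed to control an unstable linear system?'' arXiv:2606.31396, 2026.
\bibitem{DPRZ} J. Ding, Y. Peres, G. Ranade, and A. Zhai, ``When multiplicative noise stymies control,'' \emph{Ann. Appl. Probab.}, vol. 29, no. 4, 2019.
\bibitem{YLM} E. Yuceel, D. Liberzon, and S. Mitra, ``Active localization of unstable systems with coarse information,'' arXiv:2602.06191, 2026.
\bibitem{PT} V. Pacelli and E. A. Theodorou, ``Fundamental limits for sensor-based control via the Gibbs variational principle,'' arXiv:2603.18454, 2026.
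\bibitem{BKMMZ} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 116, no. 12, 2019.
\bibitem{MP} M. M\'ezard and G. Parisi, ``Replica field theory for random manifolds,'' \emph{J. Phys. I France}, vol. 1, 1991.
\bibitem{MN} E. McCulloch and A. Nahum, ``Bayesian tracking of a diffusing target in two and three dimensions,'' arXiv:2609.00144, 2026.
\bibitem{DF} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, no. 3, 1984.
\bibitem{Reeves} G. Reeves, ``Conditional central limit theorems for Gaussian projections,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{Mont} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
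\bibitem{Mou} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol. 2, no. 2, 2021.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.
\end{thebibliography}

\end{document}
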